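\documentclass[12pt]{amsart}

\usepackage{geometry}
\usepackage{amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\HD}{hD}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\dcnf}{\delta_{\mathrm{CNF}}}
\newcommand{\dcnt}{\delta_{\#}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\pos}{pos}

\title[On the cost of the Tukey median]{On the cost of the Tukey median: The exponent $d^2/2$ is asymptotically optimal under SETH}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The Tukey median of $n$ points in $\R^d$ is the barycentre of their deepest central region. For fixed $d$, the halfspaces that bound this region can be listed in time $n^{d+O(1)}$. Passing from them to the barycentre, by way of the vertices, takes time $n^{d^2/2+O(d)}$. We prove that the latter exponent is asymptotically optimal under the Strong Exponential Time Hypothesis (SETH). Under that hypothesis, for every $\varepsilon>0$ and every sufficiently large fixed $d$, no deterministic algorithm locates the Tukey median to within distance one in time $O(n^{(1/2-\varepsilon)d^2})$, even for points in general position with integer coordinates of $O(\log n)$ bits. The same bound holds for the volume and the barycentre of the central region at level $\lceil\lambda n\rceil$, for any fixed rational $\lambda\in(0,1/2)$. Some assumption on satisfiability is necessary, since an exponential speed-up for counting the satisfying assignments of circuits would lower the constant $1/2$ for the median. Along the way we show, again under SETH, that computing the volume of a polytope given by $n$ inequalities needs time $n^{(1/2-o(1))d}$ as $d\to\infty$.
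\end{abstract}

\maketitle

\section{Introduction: From halfspaces to the Tukey median}

Let $X=\{x_1,\dots,x_n\}$ be a dataset in $\R^d$. The \emph{Tukey depth} \cite{Tukey} of a point $x\in\R^d$ is
\[ \HD(x;X)=\min_{u\neq0}\#\{i\colon \ip{u}{x_i}\ge\ip{u}{x}\}, \]
and the convex polytope $\HD_k(X)=\{x\colon \HD(x;X)\ge k\}$, $k\geq1$, is the \emph{central region} at level $k$. The last non-empty region is the \emph{median set}. A location estimator has to be a single point, and in statistics the \emph{Tukey median} is taken to be the barycentre of the median set within its affine hull \cite{DG,LMM}. We use the term in this sense only; in computational geometry it often stands for an arbitrary deepest point. The volumes of the central regions serve as measures of scale \cite{LPS}.

Many tasks connected with the depth are solved in time $n^{d+O(1)}$. They include the depth of one point \cite{DM}, and the search for some deepest point, which takes expected time $O(n^{d-1})$ for $d\ge3$ \cite{CHJ}. Building on \cite{LMM}, Fojt\'ik, Laketa, Mozharovskyi and Nagy \cite{FLMN} designed a ridge search that provably finds the halfspaces bounding all central regions, at a cost of $O(n^{d+1}\log n)$. They also gave examples suggesting that their exact procedure leaves little room for improvement.

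A list of halfspaces is not yet the median. The procedure of \cite{FLMN,LMM} therefore ends with a step in which the halfspaces are intersected. In dimension three this is harmless, and a whole region can be built in nearly quadratic time \cite{ASW,OA}. In general, however, the standard bound for intersecting $O(n^d)$ halfspaces is $O(n^{d\lfloor d/2\rfloor})$ for $d\ge4$ \cite{Chazelle}. The median consists of just $d$ numbers, and the halfspaces are all generated by the same $n$ points. One could therefore hope to skip the intersection and obtain the median in time $n^{O(d)}$.

The published hardness results that we know of do not exclude this. Computing the depth \cite{JP}, and the volume or the barycentre of a polytope \cite{DF,Rademacher}, is hard when $d$ is part of the input. In fixed dimension, reductions from $k$-SUM and from affine degeneracy testing give conditional lower bounds for the depth and related problems, but their exponents are at most linear in $d$ \cite{CHJ,MOP}.

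We show that, under the Strong Exponential Time Hypothesis (SETH), the optimal exponent of $n$ for computing the Tukey median to $O(\log n)$ binary digits is
\[ \left(\tfrac12+o(1)\right)d^2\qquad\text{as } d\to\infty. \]
In this sense, listing the halfspaces and intersecting them is optimal among all algorithms, and it is the intersection that dominates the cost. The results are stated in Section~\ref{sec:results}. They are asymptotic in $d$, and make no claim about any particular small dimension.

The lower bound has two parts. In Section~\ref{sec:formulas} we encode a Boolean formula in a deformed product \cite{AZ} of about $d/2$ polygons. The formula is satisfiable exactly when a linear function takes one of a few prescribed values at a vertex. This is detected from slices of the polytope, in the spirit of \cite{DF,Lawrence}. To keep the set of values small we use class field towers. That idea is due to Saha, Xu and Ye \cite{SXY}, who used it to strengthen Chen's dimension reduction for inner products \cite{Chen}. We need, and prove, a version for polynomials of bounded degree.

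In Section~\ref{sec:datasets} we realise the polytope, up to a negligible error, as a median set. Here $n$ data points have to generate about $d/2$ prescribed polygons with about $n^{d}$ edges each, while only two extra dimensions are spent. Section~\ref{sec:discussion} contains a short discussion. The longer proofs are deferred to the Appendix.

\subsection{Notations}\label{sec:notations}

We write $[M]=\{0,\dots,M-1\}$ and $a_+=\max\{a,0\}$. Logarithms are binary. A dataset is in \emph{general position} if every hyperplane contains at most $d$ of its points. Algorithms are deterministic and run on a word RAM.

Our reductions start from a formula with $N$ variables, where $N\to\infty$ and all other parameters, such as $d$, are fixed. Constants in $O(\cdot)$ may depend on these parameters, whereas those in $O_w(\cdot)$ depend only on $w$. A rational number is \emph{short} if its numerator and denominator have $O(N)$ bits. A vector or an affine function is short if its coefficients are. By Cramer's rule, a regular linear system of fixed size with short coefficients has a short solution. A ``sufficiently small short number'' is $2^{-cN}$ for a sufficiently large integer constant $c$, and similarly for large numbers. Such constants are built into the algorithms.

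A convex body is \emph{tame} if it comes with a short point $o$, its \emph{centre}, and lies between two balls around $o$ of radii $2^{-O(N)}$ and $2^{O(N)}$. For $0<\gamma<1$, a set $\mathcal K'$ is \emph{$\gamma$-close} to a body $\mathcal K$ with centre $o$ if
\[ o+(1-\gamma)(\mathcal K-o)\subseteq \mathcal K'\subseteq o+(1+\gamma)(\mathcal K-o). \]
For small $\gamma$, the ratio of the two volumes is then $1+O(\gamma)$, and the barycentres differ by $O(\gamma\operatorname{diam}\mathcal K)$. Two successive $\gamma$-close replacements amount to a $3\gamma$-close one.

\subsection{Preliminaries: Satisfiability and polytopes}\label{sec:prelim}

Let $\dcnf$ be the infimum of all $\delta$ such that, for every fixed $w$, satisfiability of CNF formulas with $N$ variables and clauses of length at most $w$ is decidable in time $O(2^{\delta N})$. SETH states that $\dcnf=1$, and the weaker Exponential Time Hypothesis (ETH) is equivalent to $\dcnf>0$ \cite{IP,IPZ}. Call a CNF formula \emph{$w$-sparse} if each clause has at most $w$ literals and each variable occurs in at most $w$ clauses. By the sparsification lemma \cite{IP,IPZ}, $\dcnf$ does not change if only $w$-sparse formulas are admitted in its definition.

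Let $\dcnt$ be the infimum of all $\delta\geq 0$ such that the satisfying assignments of a Boolean circuit with $N$ inputs and size $S$ can be counted in time $2^{\delta N}S^{O(1)}$. Clearly $\dcnf\le\dcnt\le1$.

We use three facts from convex geometry. First, let $Q\subset\R^e$ be a simple $e$-dimensional polytope, and let $F$ be a linear function that is constant on no edge. For a vertex $v$, let $v_1,\dots,v_e$ be the vectors from $v$ to its neighbours. Lawrence's signed decomposition of $Q$ into cones on which $F$ increases \cite{Lawrence} gives
\begin{equation}\label{eq:lawrence}
\vol\bigl(Q\cap\{F\le\theta\}\bigr)=\sum_v\Gamma_v\,(\theta-F(v))_+^e,\qquad
\Gamma_v=\frac{|\det(v_1,\dots,v_e)|}{e!\,F(v_1)\cdots F(v_e)}.
\end{equation}
Second, if $h_k(u)$ denotes the $k$-th largest of the numbers $\ip{u}{x_i}$, then
\begin{equation}\label{eq:quantile}
\HD_k(X)=\{x\colon \ip{u}{x}\le h_k(u)\text{ for all unit vectors }u\}.
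\end{equation}
This is immediate from the definition, and holds also when points are repeated. Third, we need stability under small changes of the inequalities.

\begin{lemma}\label{lem:stable}
Let $\mathcal K=\{x\colon\ell_i(x)\le0,\ i\in I\}$ be a convex body with an interior point $o$, where the $\ell_i$ are affine and $\ell_i(o)\le-\varrho<0$. Let $0<\gamma<1$, and let $\ell_i'$ be affine functions with $|\ell_i'-\ell_i|\le\gamma\varrho$ on $o+2(\mathcal K-o)$. Then $\mathcal K'=\{x\colon\ell'_i(x)\le0,\ i\in I\}$ is $\gamma$-close to $\mathcal K$.
\end{lemma}

\begin{proof}
Take $o=0$. On $(1-\gamma)\mathcal K$ we have $\ell_i\le-\gamma\varrho$, hence $\ell'_i\le0$. If $x\in\mathcal K'\cap2\mathcal K$, then $\ell_i(x)+\gamma\ell_i(0)\le0$ for all $i$, that is, $x\in(1+\gamma)\mathcal K$. The last set lies in the interior of $2\mathcal K$. As $\mathcal K'$ is convex and contains $0$, it has no points outside $2\mathcal K$.
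\end{proof}

\section{Main results: The exponent of the Tukey median}\label{sec:results}

A \emph{$C$-bounded dataset} is a set of $n$ points of $\Z^d$ in general position whose coordinates are at most $n^C$ in absolute value. Let $\mu(d)$ be the infimum of all $\chi$ with the following property. For every constant $C$ there is an algorithm which, given a $C$-bounded dataset in $\R^d$, outputs in time $O(n^\chi)$ a point within distance one of its Tukey median. Since the data can be rescaled, this task is the same as computing $O(\log n)$ binary digits of the median. In particular, the output is small.

\begin{theorem}\label{thm:main}
We have
\[ \frac{\dcnf}{2}\le\liminf_{d\to\infty}\frac{\mu(d)}{d^2}\le\limsup_{d\to\infty}\frac{\mu(d)}{d^2}\le\frac{\dcnt}{2}\le\frac12 . \]
Consequently, $\mu(d)=(1/2+o(1))\,d^2$ under SETH, and $\mu(d)=\Theta(d^2)$ under ETH.
\end{theorem}

The displayed inequalities are unconditional. The bound by $\dcnt/2$ shows that a hypothesis on satisfiability cannot be avoided: any proof of $\mu(d)\sim d^2/2$ also proves $\dcnt=1$.

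The difficulty is not confined to the deepest region.

\begin{theorem}\label{thm:levels}
Assume SETH and let $\varepsilon>0$. There is $d_0$ such that, for every $d\ge d_0$ and every rational $\lambda\in(0,1/2)$, the following holds for some constant $C$. No algorithm with running time $O(n^{(1/2-\varepsilon)d^2})$ computes, for all $C$-bounded datasets $X\subset\R^d$, the volume of $\HD_{\lceil\lambda n\rceil}(X)$ with error at most one. The same is true of the barycentre. Both statements hold even if the region is promised to have non-empty interior.
\end{theorem}

The choice $\lambda=1/(d+1)$ gives the region of all centrepoints. The first half of our argument also yields a result on general polytopes, which asymptotically matches the cost $O(n^{\lfloor d/2\rfloor})$ of constructing them \cite{Chazelle}.

\begin{theorem}\label{thm:polytopes}
Assume SETH and let $\varepsilon>0$. For every sufficiently large $d$ there is a constant $C$ with the following property. For full-dimensional polytopes in $\R^d$ given by $n$ inequalities with integer coefficients of absolute value at most $n^C$, neither the volume nor the barycentre can be computed with error at most one in time $O(n^{(1/2-\varepsilon)d})$.
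\end{theorem}

The lower bounds in these theorems are proved in Section~\ref{app:lower}, and the upper bound in Section~\ref{app:upper}.

\section{Formulas as polytopes: Two dimensions for each block of variables}\label{sec:formulas}

Fix integers $w\ge2$, $L=w^2$, $r\ge2L$ and $1\le K\le2r$, and let $\rho$ be the power of two in $(2r,4r]$. Consider a $w$-sparse formula with $N$ variables, where $N$ is large in terms of $w$ and $r$. Put
\begin{equation}\label{eq:parameters}
B=\left\lceil\frac{N}{r-L}\right\rceil,\qquad M=2^{\lceil B/K\rceil},\qquad J=M^K\le2^{B+K}.
\end{equation}
The variables will be divided into $r$ blocks, and each block into $K$ parts. Assignments of a part are indexed by $[M]$, and assignments of a block by $[J]$.

\subsection{Satisfiability as a polynomial congruence}

For coefficients $a_g$, $b_{gh}$, $c_g$, define a polynomial $F(s_1,\dots,s_r)$ by the recursion
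\begin{equation}\label{eq:recursion}
z_g=a_g+\sum_{h<g}b_{gh}x_h,\qquad x_g=s_gz_g\quad(g=1,\dots,r),\qquad F=\sum_{g=1}^rc_gx_g .
\end{equation}
Given tables $e_{g,i}\colon[M]\to\Z$, $i=1,\dots,K$, we write
\[ e_g(j)=\sum_{i=1}^Ke_{g,i}(\alpha_i)\qquad\text{for } j=\sum_{i=1}^KM^{i-1}\alpha_i\in[J],\quad\alpha_i\in[M]. \]

\begin{lemma}\label{lem:arith}
In time $M\,2^{o(N)}$ one can compute an odd integer $q$, a polynomial-time membership test for a set $Z\subseteq\Z/q\Z$, and integers $a_g,c_g,e_{g,i}(\alpha)\in[1,q\rho]$ and $b_{gh}\in[0,q\rho]$, such that:
\begin{enumerate}[label=(\roman*)]
\item $\log q=O_w(B\log r)$, and $F(s,\dots,s)\le(r+1)^L(q\rho)^{L+1}s^L$ for $s\ge1$;
\item modulo $\rho$ we have $e_g(j)\equiv1$, and $F(s_1,\dots,s_r)\equiv s_1+\dots+s_r$ for all integers $s_g$;
\item the formula is satisfiable if and only if $F(e_1(j_1),\dots,e_r(j_r))\bmod q$ belongs to $Z$ for some $j_1,\dots,j_r\in[J]$.
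\end{enumerate}
\end{lemma}

The proof is in Section~\ref{app:arith}. The point of (i) is that $B\log r$ is a small fraction of $N$ when $r$ is large. We can thus afford to try all the possible values of $F$.

\subsection{The deformed product}

Let $R=(K+1)q\rho$, so that $0<e_g(j)<R$. For $t=2j+\beta$ with $j\in[J]$ and $\beta\in\{0,1\}$, put
\[ \sigma_g(t)=Rt^2+\beta\,e_g(j),\qquad \varphi_g(s)=\max_{t\in[2J]}\bigl(ts-\sigma_g(t)\bigr). \]
The differences $\sigma_g(t+1)-\sigma_g(t)$ are
\begin{equation}\label{eq:abscissae}
R(4j+1)+e_g(j)\quad\text{for }t=2j,\qquad R(4j+3)-e_g(j)\quad\text{for }t=2j+1 .
\end{equation}
They increase strictly with $t$, so they are the breakpoints of $\varphi_g$, and they lie in $(R,4RJ)$. Let $P_g$ be the convex hull of the graph of $\varphi_g$ over $[R,4RJ]$. This polygon is the set of points that lie above the graph and below the chord joining its ends. Its vertices are integer points. Their abscissae are the numbers~\eqref{eq:abscissae} and the two \emph{extreme} values $R$ and $4RJ$.

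Write the chord as $s\mapsto\kappa_gs+\kappa_g'$. In $\R^{2r}$ with coordinates $(x_g,y_g)_{g=1}^r$, regard $z_g$ and $F$ from~\eqref{eq:recursion} as affine functions of $x_1,\dots,x_r$. Define $Q\subset\R^{2r}$ by
\begin{equation}\label{eq:Q}
tx_g-\sigma_g(t)z_g-y_g\le0\quad(t\in[2J]),\qquad y_g-\kappa_gx_g-\kappa'_gz_g\le0,\qquad g=1,\dots,r,
\end{equation}
and put $Q(\theta)=Q\cap\{F\le\theta\}$.

For $z_g>0$, the inequalities with index $g$ say that $(x_g,y_g)\in z_gP_g$. By induction on $g$ we get $z_g\ge1$ and $x_g>0$ on $Q$. Dividing each $(x_g,y_g)$ by $z_g$ is therefore a homeomorphism of $Q$ onto $P_1\times\dots\times P_r$, and it preserves the set of tight inequalities. Hence $Q$ is a simple polytope, combinatorially equivalent to that product, and its vertices are short integer points. At the vertex corresponding to the abscissae $s_1,\dots,s_r$, the linear function $F$ takes the value $F(s_1,\dots,s_r)$ of the polynomial~\eqref{eq:recursion}. This polynomial increases strictly in each of its positive arguments. So $F$ is constant on no edge of $Q$, and its range on $Q$ has the endpoints
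\[ F_{\min}=F(R,\dots,R),\qquad F_{\max}=F(4RJ,\dots,4RJ)=2^{O_w(B\log r)}. \]
Call an integer $\tau$ a \emph{target} if $F_{\min}<\tau\le F_{\max}$, $\tau\equiv r\pmod\rho$, and $\tau\bmod q\in Z$.

\begin{lemma}\label{lem:slices}
The formula is satisfiable if and only if $F$ takes a target value at some vertex of $Q$. For each target $\tau$ one can compute $2r+2$ short numbers $\theta_i$ such that the polytopes $Q(\theta_i)$ are tame and the following holds. Whether $F=\tau$ at some vertex of $Q$ can be decided in time $N^{O(1)}$ from the barycentres of the $Q(\theta_i)$, and also from their volumes, given with a sufficiently small short error.
\end{lemma}

The proof is in Section~\ref{app:slices}.

\section{Polytopes as median sets: Many facets from few points}\label{sec:datasets}

The polytope $Q$ has $\Theta(M^K)$ facets, and we want to obtain it from only $\Theta(M)$ data points. We first describe its facets by means of short lists.

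A \emph{list system} in $\R^m$ consists of a compact axis-parallel box $\Omega$ and $m$ finite lists of affine functions, all with short data. A \emph{solution} is a point of $\Omega$ at which a function from each list vanishes. We require that
\begin{enumerate}[label=\textbf{(L$_\arabic*$)}]
\item\label{L1} no two functions from the same list have a common zero in $\Omega$;
\item\label{L2} at each solution, the $m$ vanishing functions have linearly independent gradients.
\end{enumerate}
The \emph{size} of the system is the total number of listed functions. The \emph{trivial} system has $\Omega=[-1,1]^m$ and the one-element lists $\{\xi_1\},\dots,\{\xi_m\}$. Its only solution is $0$.

\begin{lemma}\label{lem:lists}
Let $m=K+2$, $1\le g\le r$, and let $\eta>0$ be short. In time $MN^{O(1)}$ one can construct a list system of size $O(M)$ in $\R^m$ and a short affine map $\R^m\to\R^2$ with the following property. The system has exactly $2J$ solutions $\xi^{(t)}$, $t\in[2J]$, and the image of $\xi^{(t)}$ is within distance $\eta$ of $(t,\sigma_g(t))$.
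\end{lemma}

The proof is in Section~\ref{app:lists}. The next theorem is our main geometric tool. It says that a tame polytope described by a fixed number of list systems is, essentially, a median set in two more dimensions. Let $\Delta$ be the triangle $\{\zeta\in\R^2\colon\zeta_1\le1,\ \zeta_2\le1,\ -\zeta_1-\zeta_2\le1\}$.

\begin{theorem}\label{thm:realise}
Fix $m,G\ge1$ and a rational $\lambda\in(0,1/2)$. For $g=1,\dots,G$, let there be given a list system in $\R^m$ of size at most $S\le2^{O(N)}$, with solution set $\Xi_g$, and a function $\ell_g(\xi,x)$ on $\R^m\times\R^m$ that is affine in each argument and has short coefficients. Suppose that
\[ Q'=\{x\in\R^m\colon\ell_g(\xi,x)\le0\text{ for all }g\text{ and all }\xi\in\Xi_g\} \]
is tame with centre $o$, and that $\ell_g(\xi,o)\le-2^{-O(N)}$ for all $g$ and $\xi\in\Xi_g$. Let $\gamma\in(0,1)$ be short.

Then in time $SN^{O(1)}$ one can construct a dataset $X\subset\R^{m+2}$ of $n=\Theta(S)$ short dyadic points in general position, a level $k$, and a short $\omega>0$, such that $\HD_k(X)$ is $\gamma$-close to the body $Q'\times\omega\Delta$ with centre $(o,0)$. In addition, either one of the following can be arranged:
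\begin{enumerate}[label=(\alph*)]
\item $\HD_{k+1}(X)=\emptyset$, so that $\HD_k(X)$ is the median set;
\item $k=\lceil\lambda n\rceil$.
\end{enumerate}
\end{theorem}

The proof is in Section~\ref{app:realise}. The data come in distant, nearly opposite pairs. A halfspace whose boundary passes near the origin typically contains one point of each pair, and it can miss both only if its boundary is almost parallel to the pair. Doubling points to detect incidences is a familiar device in reductions from degeneracy testing; see, for example, \cite{MOP}. Here the pairs are arranged so that the halfspaces with the fewest points correspond exactly to the solutions of the list systems. The two extra coordinates keep the different systems from interacting.

\section{Discussion: The price of the barycentre}\label{sec:discussion}

The quadratic exponent is due to the rule that selects a point from the median set. If that set is full-dimensional, the centre of its largest inscribed ellipsoid is another affine equivariant deepest point. For fixed $d$ it can be found from the $O(n^d)$ bounding halfspaces by $O(n^d)$ operations on subproblems of constant size \cite{CM}. Under ETH and for large $d$, this choice is thus much cheaper than the barycentre.

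Our datasets are artificial, and the constant $C$ in the required precision is large. The theorems do not concern coarse approximations, or samples from well-behaved distributions. We also leave open the lower-order terms of $\mu(d)$.

\appendix

\section{Proofs of the results}

\subsection{Proof of Lemma~\ref{lem:arith}}\label{app:arith}

We use two published results.

The first is the Golod--Shafarevich criterion with prescribed splitting \cite{Maire,TV}; see also \cite{Guruswami}. Let $\mathbb K_0$ be a number field with $r_\infty$ infinite places, and let $\mathcal T$ be a finite set of its prime ideals. Suppose that the quotient of the class group by the classes of $\mathcal T$ has $2$-rank greater than $2+2\sqrt{r_\infty+\#\mathcal T+1}$. Then $\mathbb K_0$ has an infinite Galois pro-$2$ extension that is unramified at all finite and infinite places, and in which every prime of $\mathcal T$ splits completely.

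The second is Banaszczyk's transference theorem \cite{Banaszczyk}. The covering radius of a lattice in $\R^\nu$, multiplied by the length of a shortest non-zero vector of the dual lattice, is at most $\nu/2$.

\begin{lemma}\label{lem:field}
There is an absolute constant $C_0\ge1$ with the following property. For every odd prime $p$ and every $h\ge1$ there is a totally real number field of degree $\nu\le4h$, with ring of integers $\mathcal O$, such that
\begin{enumerate}[label=(\roman*)]
\item $\mathcal O$ has $h$ distinct prime ideals with residue field $\Z/p\Z$;
\item each class of $\mathcal O/p\mathcal O$ contains an element $\omega$ with $\sum_\iota\iota(\omega)^2\le\nu\,C_0^2\,p^3$, where $\iota$ runs over the $\nu$ real embeddings.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $p_1,\dots,p_{12}$ be the twelve smallest odd primes other than $p$, and let $\mathbb K_0=\mathbb Q(\sqrt{p\,p_1\cdots p_{12}})$. Its root discriminant is at most $C_0\sqrt p$ for an absolute constant $C_0$. The prime $\mathfrak p$ above $p$ is ramified, so its residue field is $\Z/p\Z$. At least $13$ primes ramify, and by genus theory the class group has $2$-rank at least $11$. Its quotient by the class of $\mathfrak p$ has $2$-rank at least $10>2+2\sqrt4$. The criterion thus applies with $\mathcal T=\{\mathfrak p\}$.

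An infinite pro-$2$ group has open subgroups of every index $2^i$. Choose $2^i\in[h,2h)$. The corresponding extension of $\mathbb K_0$ is totally real of degree $\nu=2^{i+1}$ over $\mathbb Q$, and has the same root discriminant as $\mathbb K_0$. The primes above $\mathfrak p$ give (i).

Embed $\mathcal O$ as a lattice in $\R^\nu$. The dual lattice is the inverse different, whose non-zero elements have absolute norm at least $(C_0\sqrt p)^{-\nu}$. By the inequality of arithmetic and geometric means, their length is at least $\sqrt\nu/(C_0\sqrt p)$. The covering radius of $p\mathcal O$ is therefore at most $\sqrt\nu\,C_0\,p^{3/2}/2$, which gives (ii).
\end{proof}

The next lemma packs many evaluations of a polynomial into one, with a constant number of bits for each evaluation. Its scheme (split primes, separation by the norm, rounding) follows \cite{SXY}, and the outer Chinese remaindering follows \cite{Chen}.

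\begin{lemma}\label{lem:packing}
Fix an odd prime $p$ and a polynomial $\Phi\in\Z[Y_1,\dots,Y_v]$ of degree at most $D$. Let the integer $A$ be an upper bound on $p$, on $v$, and on the sum of the absolute values of the coefficients of $\Phi$. For all large $T$ one can compute, in time $2^{o(T)}$, an odd integer $q$ with $\log q=O_D(T\log A)$ and polynomial-time procedures for a map $E\colon\{0,1\}^T\to\Z/q\Z$ and for membership in a set $Z\subseteq\Z/q\Z$, such that for all $y_1,\dots,y_v\in\{0,1\}^T$,
\[ \Phi(E(y_1),\dots,E(y_v))\in Z\iff\Phi(y_1[t],\dots,y_v[t])\equiv0\pmod p\ \text{ for all }t. \]
\end{lemma}

\begin{proof}
Call a tuple $\mathbf y=(y_1,\dots,y_v)$ of strings of equal length \emph{accepted} if it satisfies the condition on the right, and \emph{rejected} otherwise. We first treat strings of length $h=\lceil\frac12\log T\rceil$.

Take the field of Lemma~\ref{lem:field} and its prime ideals $\mathfrak p_1,\dots,\mathfrak p_h$. For each $y\in\{0,1\}^h$ choose $\omega(y)\in\mathcal O$ that satisfies $\omega(y)\equiv y[t]\pmod{\mathfrak p_t}$ for all $t$, as well as the bound in Lemma~\ref{lem:field}(ii). Let $\mathbf y$ be accepted and $\mathbf y'$ rejected. The algebraic integer
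\[ \pi=\Phi(\omega(y_1),\dots,\omega(y_v))-\Phi(\omega(y'_1),\dots,\omega(y'_v)) \]
is non-zero modulo some $\mathfrak p_t$. Hence $\prod_\iota|\iota(\pi)|\ge1$. On the other hand,
\[ |\iota(\pi)|\le2A\,S_\iota^{D/2},\qquad\text{where } S_\iota=1+\sum_{i=1}^v\bigl(\iota(\omega(y_i))^2+\iota(\omega(y_i'))^2\bigr). \]
The mean of the $S_\iota$ is at most $1+2vC_0^2p^3=A^{O(1)}$, so $\prod_\iota2AS_\iota^{D/2}\le A^{O_D(h)}$. Every factor of this product is at least one. For a fixed embedding $\iota_1$ we conclude that $|\iota_1(\pi)|\ge A^{-O_D(h)}$.

We also have $|\iota_1(\omega(y))|\le A^{O(h)}$. Round $\iota_1(\omega(y))$ to the nearest multiple $\tilde\omega(y)$ of $2^{-H}$. For a suitable $H=O_D(h\log A)$, rounding changes each value of $\Phi$ by less than half of the lower bound on $|\iota_1(\pi)|$. The integers $2^{HD}\Phi(\tilde\omega(y_1),\dots,\tilde\omega(y_v))$ are then at most $A^{O_D(h)}$ in absolute value, and no accepted tuple gives the same integer as a rejected one. Consequently there is an integer $C_1\ge4$, depending only on $D$, such that for every prime $q'>A^{C_1h}$ the map $y\mapsto\tilde\omega(y)\bmod q'$ is \emph{separating}. By this we mean that the values of $\Phi$ modulo $q'$ on the images of accepted tuples differ from those on the images of rejected tuples.

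The number field was needed only to show that separating maps exist. Since $T^2\le A^{C_1h}\le T^{O(1)}$, Chebyshev's estimates let us find $\lceil T/h\rceil$ distinct primes $q_j\in(A^{C_1h},2A^{C_1h}]$ in polynomial time. For each of them we find a separating map $E_j\colon\{0,1\}^h\to\Z/q_j\Z$ by exhaustive search. There are $q_j^{2^h}=2^{O(\sqrt T\log T)}$ candidates, and each is tested on $2^{hv}=T^{O(1)}$ tuples. Let $Z_j$ be the set of values on the accepted tuples.

Cut a string of length $T$ into pieces of length $h$, repeating its last bit if necessary. Put $q=\prod_jq_j$. Let $E$ be congruent modulo $q_j$ to $E_j$ of the $j$-th piece, and let $Z$ consist of the residues that lie in $Z_j$ modulo $q_j$ for all $j$. The required equivalence holds, and $\log q\le\lceil T/h\rceil\log(2A^{C_1h})=O_D(T\log A)$.
\end{proof}

\smallskip\noindent
\textbf{Main proof of Lemma~\ref{lem:arith}.} We may assume that each clause is non-empty and contains no variable twice. A variable shares a clause with fewer than $w^2$ others. By greedy colouring, divide the variables into $L=w^2$ \emph{layers} so that no clause has two variables in the same layer. Cut the layers into blocks of at most $B$ variables. At most $N/B+L\le r$ blocks are needed, and we add empty blocks to have exactly $r$. Number them in the order of their layers. Cut each block $g$ into parts $(g,1),\dots,(g,K)$ of at most $\lceil B/K\rceil$ variables. Each $\alpha\in[M]$ encodes an assignment of a part, with surplus bits ignored.

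A block meets at most $wB$ clauses, so a clause shares a block with fewer than $T=w^2B$ other clauses. Colour the clauses greedily with $T$ colours so that clauses of the same colour meet disjoint sets of blocks.

Let $\Phi$ be the polynomial obtained from~\eqref{eq:recursion} by substituting $s_g=\sum_{i=1}^Ke_{g,i}$, and by setting $b_{gh}=0$ unless block $h$ lies in a lower layer than block $g$. Its indeterminates are all $a_g$, $c_g$, $e_{g,i}$ and the remaining $b_{gh}$. Its monomials correspond to chains of blocks from strictly increasing layers, with one part chosen in each block. So its degree is at most $2L+1$, and its coefficients sum to at most $(rK+1)^L$.

We assign a string in $\{0,1\}^T$ to each indeterminate. For each clause, let $t$ be its colour and $g_1<\dots<g_l$ the blocks that it meets. Set the $t$-th bit to one in the strings of
\[ a_{g_1},\quad b_{g_2g_1},\ \dots,\ b_{g_lg_{l-1}},\quad c_{g_l}. \]
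All other bits of the strings of the $a_g$, $b_{gh}$, $c_g$ are zero. The string of $e_{g,i}$ depends on the assignment $\alpha$ of the part $(g,i)$. Its $t$-th bit is one if and only if a clause of colour $t$ has a literal in this part that is false under $\alpha$.

Evaluate $\Phi$ on the $t$-th bits. Along a clause of colour $t$ we get $z_{g_1}=1$ and $z_{g_{i+1}}=x_{g_i}$. Thus $x_{g_l}=s_{g_1}\cdots s_{g_l}$, which is one if the clause is false and zero otherwise. So $\Phi$ counts the false clauses of colour $t$, of which there are at most $r$. Choose a prime $p\in(r,2r]$. The tuple of strings is then accepted if and only if the assignment satisfies the formula.

Apply Lemma~\ref{lem:packing} with $D=2L+1$ and $A=r^{O_w(1)}$. We get $q$, $E$ and $Z$ with $\log q=O_w(B\log r)$. Replace each indeterminate by the integer in $[1,q\rho]$ that is congruent modulo $q$ to $E$ of its string, and has the following residue modulo $\rho$: one for $a_g$, $c_g$ and $e_{g,1}(\alpha)$, and zero for $b_{gh}$ and for $e_{g,i}(\alpha)$ with $i>1$. This is possible because $q$ is odd. Claim (iii) follows. Modulo $\rho$ we have $z_g\equiv1$, which gives (ii). Finally, $F$ is a sum over at most $(r+1)^L$ chains, each contributing a product of at most $L+1$ coefficients and at most $L$ of the $s_g$. This gives (i). \qed

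\subsection{Proof of Lemma~\ref{lem:slices}}\label{app:slices}

Recall that $q\rho$ divides $R$. Modulo $\rho$, the abscissae of the first kind in~\eqref{eq:abscissae} are congruent to $1$, those of the second kind to $-1$, and the extreme ones to $0$. By Lemma~\ref{lem:arith}(ii) and $\rho>2r$, a vertex of $Q$ has $F\equiv r\pmod\rho$ if and only if all its abscissae are of the first kind. In that case $s_g=R(4j_g+1)+e_g(j_g)\equiv e_g(j_g)\pmod q$ for some $j_g\in[J]$, and $F>F_{\min}$. The first claim now follows from Lemma~\ref{lem:arith}(iii).

Fix a target $\tau$. Take the simplex spanned by the vertex of $Q$ at which $F=F_{\min}$ and by its neighbours, and shrink it towards that vertex by the factor $1/(2F_{\max})$. The result has short vertices, and it lies in $Q(\theta)$ whenever $\theta\ge\tau-1/2$. For such $\theta$ the polytope $Q(\theta)$ is therefore tame, with the centroid of this simplex as its centre.

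Put $V(\theta)=\vol Q(\theta)$. The values of $F$ at the vertices are integers, so by~\eqref{eq:lawrence},
\[ V(\theta)=V_0(\theta)+\Gamma\,(\theta-\tau)_+^{2r}\quad\text{for }|\theta-\tau|\le1,\qquad\Gamma=\sum_{v\colon F(v)=\tau}\Gamma_v, \]
where $V_0$ is a polynomial of degree at most $2r$. A vertex with $F(v)=\tau$ has no extreme abscissa. In each polygon it therefore has one neighbour with a smaller abscissa and one with a larger abscissa. So $F$ decreases along exactly $r$ of its edges, and all terms of $\Gamma$ have the sign $(-1)^r$. As the edge vectors are integral, $|\Gamma|\ge1/((2r)!\,F_{\max}^{2r})$ if there is such a vertex, and $\Gamma=0$ otherwise.

For a small $h>0$ take $\theta_i=\tau+h-ih$, $i=0,\dots,2r+1$, and write
\[ \nabla f=\sum_{i=0}^{2r+1}(-1)^i\binom{2r+1}{i}f(\theta_i). \]
Only $\theta_0$ exceeds $\tau$, so $\nabla V=\Gamma h^{2r}$. For short $h$ this proves the claim about volumes.

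For barycentres, let
\[ I(\theta)=\int_{Q(\theta)}(\theta-F)=\int_{-\infty}^\theta V,\qquad\psi=I/V. \]
The value of $F$ at the barycentre of $Q(\theta)$ is $\theta-\psi(\theta)$. For $|\theta-\tau|\le1$ we have $I(\theta)=I_0(\theta)+\Gamma(\theta-\tau)_+^{2r+1}/(2r+1)$ with a polynomial $I_0$. Putting $\psi_0=I_0/V_0$, we obtain
\begin{equation}\label{eq:difference}
\nabla\psi=\nabla\psi_0-\Gamma h^{2r}\,\frac{I_0(\theta_0)-hV_0(\theta_0)/(2r+1)}{V(\theta_0)\,V_0(\theta_0)} .
\end{equation}
The polynomials $V_0$ and $I_0$ have bounded degree and agree with $V$ and $I$ on $[\tau-1,\tau]$. Their Taylor coefficients at $\tau$ are thus at most $2^{O(N)}$ in absolute value. Moreover, $V_0(\tau)$ and $I_0(\tau)$ are both at least $V(\tau-1/2)/2\ge2^{-O(N)}$. Hence, for a sufficiently large short $U\geq 2r$, the following hold whenever $|\theta-\tau|\le1/U$:
\[ \frac1U\le V(\theta),\,V_0(\theta)\le U,\qquad I_0(\theta)-\frac{(\theta-\tau)V_0(\theta)}{2r+1}\ge\frac1U,\qquad\bigl|\psi_0^{(2r+1)}(\theta)\bigr|\le U . \]
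We may also assume that $|\Gamma|\ge1/U$ unless $\Gamma=0$.

Take $h=1/(4U^5)$. Then $|\nabla\psi_0|\le Uh^{2r+1}=h^{2r}/(4U^4)$. The last term of~\eqref{eq:difference} vanishes if $\Gamma=0$, and has absolute value at least $h^{2r}/U^4$ otherwise. The two cases are distinguished by approximations of the $\psi(\theta_i)$ with a sufficiently small short error. \qed

\subsection{Proof of Lemma~\ref{lem:lists}}\label{app:lists}

Denote the coordinates in $\R^m$ by $(\xi_1,\dots,\xi_K,\beta,\sigma)$. Define the affine functions
\[ j(\xi)=\sum_{i=1}^KM^{i-1}\xi_i,\qquad\psi_{i,\alpha}=4RM^{i-1}\alpha\,\bigl(j(\xi)+\beta\bigr)+e_{g,i}(\alpha)\,\beta\quad(\alpha\in[M]). \]
Let $\Psi\ge1$ be a short bound on the absolute values of all $\psi_{i,\alpha}$ and of their partial derivatives for $-1\le\xi_i\le M$ and $0\le\beta\le1$. Let $\Omega$ be given by these inequalities together with $|\sigma|\le K\Psi+R$. For a sufficiently small short $\epsilon>0$, take the $K+2$ lists
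\begin{gather*}
\{\xi_i-\alpha-\epsilon\psi_{i,\alpha}\colon\alpha\in[M]\}\quad(i=1,\dots,K),\qquad\{\beta,\ \beta-1\},\\
\Bigl\{\sum_{i=1}^K\xi_i-\epsilon(\sigma-R\beta)-l\colon l=0,\dots,K(M-1)\Bigr\}.
\end{gather*}
On $\Omega$, two functions from the same list differ by at least $1-2\epsilon\Psi>0$. This is~\ref{L1}.

Choose $\alpha_1,\dots,\alpha_K\in[M]$ and $\beta\in\{0,1\}$. The map $(\xi_i)\mapsto(\alpha_i+\epsilon\psi_{i,\alpha_i})$ is a contraction of $\R^K$ that sends the cube $\max_i|\xi_i-\alpha_i|\le1$ into itself. So the first $K$ equations have a unique solution, and it satisfies $|\xi_i-\alpha_i|\le\epsilon\Psi$. An equation from the last list then reads
\[ \sum_i\alpha_i-l=\epsilon\Bigl(\sigma-R\beta-\sum_i\psi_{i,\alpha_i}\Bigr). \]
The left side is an integer, and on $\Omega$ the right side is smaller than one in absolute value. The equation therefore holds in $\Omega$ if and only if $l=\sum_i\alpha_i$ and $\sigma=R\beta+\sum_i\psi_{i,\alpha_i}$. This value of $\sigma$ lies in the permitted range. We get exactly one solution for each choice of $(\alpha_1,\dots,\alpha_K,\beta)$. The $m$ equations satisfied by it determine it uniquely in $\R^m$, which is~\ref{L2}.

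Let $j=\sum_iM^{i-1}\alpha_i$ and $t=2j+\beta$. Up to errors of at most $\epsilon\,2^{O(N)}$, the solution satisfies $2j(\xi)+\beta=t$ and
\[ \sigma=R\beta+4Rj(j+\beta)+\beta e_g(j)=Rt^2+\beta e_g(j)=\sigma_g(t), \]
where we used $\beta^2=\beta$. The required affine map is $(2j(\xi)+\beta,\ \sigma)$. \qed

\subsection{Proof of Theorem~\ref{thm:realise}}\label{app:realise}

Let $d=m+2$. For a finite family $\mathcal E$ of vectors, write $\pos_{\mathcal E}(u)$ for the number of $p\in\mathcal E$ with $\ip{u}{p}>0$, counted with multiplicity. We begin with a family that singles out finitely many narrow cones of directions.

\begin{lemma}\label{lem:background}
Let $n_g$ be $G'\ge2$ pairwise non-parallel rational vectors in $\R^d$, and put $H=G'd$. There are a family $\mathcal E$ of $2G'H$ rational vectors and closed convex cones $C_g$ with $n_g\in\operatorname{int}C_g$ such that, for all $u\ne0$,
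\[ \pos_{\mathcal E}(u)\ge(G'-1)H,\quad\text{with equality if and only if }u\in\textstyle\bigcup_gC_g . \]
No vector of $\mathcal E$ is orthogonal to an interior point of any $C_g$. The cones can be taken arbitrarily narrow.
\end{lemma}

\begin{proof}
For each $g$ choose rational vectors $p_{g,1},\dots,p_{g,H}$ orthogonal to $n_g$, such that any $d-1$ of them are linearly independent and none is orthogonal to any $n_h$ with $h\ne g$. For a small rational $\epsilon>0$, let $\mathcal E$ consist of the pairs $\pm p_{g,i}-\epsilon n_g$. Call a pair \emph{silent} at $u$ if neither member has a positive product with $u$, that is, if $|\ip{u}{p_{g,i}}|\le\epsilon\ip{u}{n_g}$. Let $C_g$ be the set of $u$ at which all $H$ pairs with index $g$ are silent. It contains $n_g$ in its interior, and shrinks to the ray through $n_g$ as $\epsilon\to0$.

Consider $H$ of the vectors $p_{g,i}$, not all with the same first index. Some $d-1$ of them have a common index $g$, and another one is not orthogonal to $n_g$. So they span $\R^d$, and for small $\epsilon$ their pairs are not all silent at any unit vector. It follows that at most $H$ pairs are silent at $u\ne0$, and exactly $H$ only if $u\in\bigcup_gC_g$. Every other pair contributes at least one to $\pos_{\mathcal E}(u)$.

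For small $\epsilon$ and $u\in C_g\setminus\{0\}$, each pair with an index $h\ne g$ has one positive and one negative product with $u$. This gives equality on $C_g\setminus\{0\}$. In the interior of $C_g$, the pairs with index $g$ have only negative products.
\end{proof}

\smallskip\noindent
\textbf{Main proof of Theorem~\ref{thm:realise}.} We shall make three replacements by close bodies. By decreasing $\gamma$ at the outset, it is enough that each of them is $\gamma$-close. Points of $\R^d$ are written as $\hat x=(x,\zeta)\in\R^m\times\R^2$.

\smallskip\noindent
\emph{Step 1: Lifting the inequalities.} Add four trivial list systems, with indices $0$, $G+1$, $G+2$, $G+3$, and put $G'=G+4$. Take the pairwise non-parallel planar vectors
\begin{gather*}
\nu_0=(1,-1),\qquad\nu_g=(1,g+1)\quad(1\le g\le G),\\
\nu_{G+1}=(1,0),\qquad\nu_{G+2}=(0,1),\qquad\nu_{G+3}=(-1,-1).
\end{gather*}
Put $n_g=(0,\nu_g)$ and $n_g^\perp=(0,\nu_g^\perp)$, where $\nu_g^\perp$ is $\nu_g$ turned by a right angle. Apply Lemma~\ref{lem:background}, with cones so narrow that every $u\in C_g\setminus\{0\}$ satisfies $\ip{u}{n_g}>0$ and $\ip{u}{n_h^\perp}\ne0$ for all $h\ne g$. The family $\mathcal E$ and the cones depend only on $m$ and $G$.

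For $1\le g\le G$, the gradient of $\ell_g(\xi,\cdot)$ is an affine function $W_g(\xi)$ of $\xi$. Add $\eta\ip{\xi}{x}$ to $\ell_g$, where $\eta>0$ is small and short. For all but at most $m$ values of $\eta$, this makes $W_g$ a bijection of $\R^m$. By Lemma~\ref{lem:stable}, $Q'$ is replaced by a $\gamma$-close body. We keep the old notation. For the four added systems let $W_g(\xi)=\xi$. Define
\[ u_g(\xi)=(\kappa W_g(\xi),\nu_g), \]
where the short number $\kappa>0$ is so small that $u_g$ maps the box of the $g$-th system into $\operatorname{int}C_g$.

Since $W_g$ is bijective, we can write $\ell_g(\xi,x)=\ip{W_g(\xi)}{x-x'}+\mathrm{const}$ with a point $x'$ independent of $\xi$. So for $1\le g\le G$ there is a short point $o_g\in\R^d$ with
\[ \ip{u_g(\xi)}{\hat x-o_g}=\kappa\,\ell_g(\xi,x)+\ip{\nu_g}{\zeta}\qquad\text{for all }\xi\text{ and }\hat x . \]
Choose short points $o_0$ and $o_{G+1},o_{G+2},o_{G+3}$ with $\ip{n_0}{o_0}=-1$ and $\ip{n_g}{o_g}=\omega$ for $g>G$. Put
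\[ \widehat Q=\{\hat x\colon\ip{u_g(\xi)}{\hat x-o_g}\le0\text{ for all }g\ne0\text{ and }\xi\in\Xi_g\}. \]
After division by $\kappa$ or $\omega$, these inequalities read $\ell_g(\xi,x)+\ip{\nu_g}{\zeta}/\kappa\le0$ for $g\le G$, and $\ip{\nu_g}{\zeta}/\omega-1\le0$ for $g>G$. Take the short number $\omega<1/10$ sufficiently small compared with $\kappa$. By Lemma~\ref{lem:stable}, $\widehat Q$ is $\gamma$-close to $Q'\times\omega\Delta$. Note that $\ip{n_0}{\cdot}\ge-3\omega>-1/3$ on $\widehat Q$.

\smallskip\noindent
\emph{Step 2: A family of vectors.} The map $u_g$ is an affine bijection onto $\R^m\times\{\nu_g\}$. For each affine function $f$ on $\R^m$ there is thus a unique vector $\hat f$ orthogonal to $n_g^\perp$ with $\ip{u_g(\xi)}{\hat f}=f(\xi)$ for all $\xi$. Describe the box of the $g$-th system by $2m$ inequalities $f\le0$. Multiply these functions, and all listed functions, by a small short positive factor, so that $|\ip{u}{\hat f}|<|\ip{u}{n_g^\perp}|$ for all $u\in C_h\setminus\{0\}$ and $h\ne g$. Attach the following pairs of vectors to the $g$-th system:
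\begin{enumerate}[label=(\roman*)]
\item the pair $\pm n_g^\perp$, taken $S_g$ times, where $S_0=S$ and $S_g=S+1$ for $g\ne0$;
\item the pair $\hat f\pm n_g^\perp$, taken $S$ times, for each inequality $f\le0$ of the box;
\item the pair $\pm(\hat f+n_g^\perp)$, taken once, for each listed function $f$.
\end{enumerate}
Let $\Pi=\Theta(S)$ be the total number of pairs in all systems. Let $\mathcal V$ consist of these $2\Pi$ vectors and of $\Pi+1$ copies of $\mathcal E$. Put
\[ k_0=(\Pi+1)(G'-1)H+\Pi,\qquad k=k_0-(S+2mS+m). \]
We claim that
\begin{equation}\label{eq:minimisers}
\begin{gathered}
\pos_{\mathcal V}(u)\ge k-1\text{ for all }u\ne0,\text{ with equality if and only if}\\
u\text{ is a positive multiple of some }u_g(\xi)\text{ with }g\ne0,\ \xi\in\Xi_g,
\end{gathered}
\end{equation}
and that $\pos_{\mathcal V}(n_0)=k$.

If $u\notin\bigcup_gC_g$, the copies of $\mathcal E$ alone contribute more than $k_0$. Now let $u\in C_g\setminus\{0\}$. Define the \emph{gain} of a pair as one minus the number of its members that have a positive product with $u$. A pair attached to a system $h\ne g$ has one positive and one negative product, and hence gain zero. So $\pos_{\mathcal V}(u)$ is $k_0$ minus the total gain of the pairs attached to $g$.

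If $\ip{u}{n_g^\perp}\ne0$, the pairs (i) gain nothing, and the total gain is at most $2mS+S$. Otherwise $u$ is a positive multiple of $u_g(\xi)$ for some $\xi\in\R^m$. Each pair (i) then gains $1$. A pair (ii) gains $1$ if $f(\xi)\le0$, and $-1$ if not. A pair (iii) gains $1$ if $f(\xi)=0$, and $0$ if not. If $\xi$ lies outside the box, the total gain is at most $S_g+(2m-2)S+S$. If $\xi$ lies in the box, then by~\ref{L1} it is at most $S_g+2mS+m$, with equality exactly for $\xi\in\Xi_g$. This proves both claims.

\smallskip\noindent
\emph{Step 3: From vectors to data points.} Let $\Lambda$ be a sufficiently large short number. For each $p\in\mathcal V$ attached to a system $g$ take the point $o_g+\Lambda p$, and for each $p$ from a copy of $\mathcal E$ take the point $\Lambda p$. Denote the resulting multiset by $X_0$. We show that
\begin{equation}\label{eq:exact}
\HD_k(X_0)=\widehat Q .
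\end{equation}
Let $\mathcal B$ be a ball around the origin that contains $\widehat Q$ and all $o_g$ in its interior, with a short radius independent of $\Lambda$. As $\HD_k(X_0)$ is convex, it is enough to prove that $\HD_k(X_0)\cap\mathcal B=\widehat Q$.

Let $\hat x\in\mathcal B\setminus\widehat Q$. Then $\ip{u}{\hat x-o_g}>0$ for some $u=u_g(\xi)$ with $g\ne0$ and $\xi\in\Xi_g$. Consider the halfspace $\{\ip{u}{\cdot}\ge\ip{u}{\hat x}\}$. By~\ref{L2} the vector $u$ is short, so each non-zero product $\ip{u}{p}$, $p\in\mathcal V$, is at least $2^{-O(N)}$ in absolute value. For large $\Lambda$, its sign decides whether the corresponding point lies in the halfspace. A vector with $\ip{u}{p}=0$ must be attached to the system $g$, because $u\in\operatorname{int}C_g$. Its point is outside the halfspace, since $\ip{u}{o_g}<\ip{u}{\hat x}$. By~\eqref{eq:minimisers} the halfspace contains exactly $k-1$ points, so $\hat x\notin\HD_k(X_0)$. The same reasoning for $u=u_0(0)=n_0$ shows that exactly $k$ points of $X_0$ satisfy $\ip{n_0}{\cdot}>-1$. Hence
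\begin{equation}\label{eq:cap}
h_{k+1}(n_0)\le-1 .
\end{equation}

Conversely, let $\hat x\in\widehat Q$, and suppose that for some unit vector $u$ the halfspace $\{\ip{u}{\cdot}\ge\ip{u}{\hat x}\}$ contains at most $k-1$ points of $X_0$. Let $\mathcal V'\subseteq\mathcal V$ consist of the vectors whose points lie outside it. Then $\ip{u}{p}\le\operatorname{diam}(\mathcal B)/\Lambda$ for $p\in\mathcal V'$.

Let $u^*$ be the point nearest to $u$ in the cone $\{v\colon\ip{v}{p}\le0\text{ for all }p\in\mathcal V'\}$. Then $u-u^*$ is orthogonal to $u^*$, and it is a non-negative combination of linearly independent vectors from $\mathcal V'$. These vectors are short, so the coefficients are at most $2^{O(N)}\|u-u^*\|$. From $\|u-u^*\|^2=\ip{u}{u-u^*}$ we obtain
\[ \|u-u^*\|\le2^{O(N)}/\Lambda, \]
where the numerator does not depend on $\Lambda$. This is an instance of Hoffman's bound \cite{Hoffman}.

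In particular $u^*\ne0$, and $\pos_{\mathcal V}(u^*)\le\#(\mathcal V\setminus\mathcal V')\le k-1$. By~\eqref{eq:minimisers}, $u^*$ is a positive multiple of some $u_g(\xi)$ with $g\ne0$ and $\xi\in\Xi_g$, and $\mathcal V'$ contains \emph{every} $p\in\mathcal V$ with $\ip{u^*}{p}\le0$. Since $u$ is close to $u^*\in C_g$, we also have $\ip{u}{n_g}>0$.

Let $f_1,\dots,f_m$ be the listed functions that vanish at $\xi$. Put $p_0=n_g^\perp$ and $p_i=\hat f_i+n_g^\perp$. By~\ref{L2}, the vectors $p_0,\dots,p_m$ form a basis of the hyperplane orthogonal to $u^*$. All points $o_g\pm\Lambda p_i$ therefore lie outside our halfspace. With $\delta=\ip{u}{\hat x-o_g}$, this means that
\[ \Lambda\,|\ip{u}{p_i}|<\delta\qquad(i=0,\dots,m), \]
and in particular $\delta>0$. Write $\hat x-o_g=\sum_it_ip_i-t\,n_g$. Here $t\ge0$ because $\hat x\in\widehat Q$, and $\sum_i|t_i|\le2^{O(N)}<\Lambda$. Thus
\[ \delta\le\sum_i|t_i|\,|\ip{u}{p_i}|<\delta, \]
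a contradiction. This proves~\eqref{eq:exact}.

\smallskip\noindent
\emph{Step 4: The level.} This step is used only for (b). We have $k\ge(\Pi+1)(G'-1)H$ and $\#X_0\le(\Pi+1)(2G'H+2)$. By repeating one of the given systems we may assume from the start that $G'$ is so large that $k\ge\lambda\,\#X_0$. Add copies of the centre $(o,0)\in\widehat Q$ to $X_0$ until $\lceil\lambda\,\#X_0\rceil=k$. At most $O(S)$ copies are needed. By~\eqref{eq:quantile} they change none of the values $h_k(u)$, so~\eqref{eq:exact} is preserved.

\smallskip\noindent
\emph{Step 5: General position.} Round the points of $X_0$ to a sufficiently fine short dyadic grid. Then, as in \cite{EC}, move the $i$-th point by $\epsilon(i,i^2,\dots,i^d)$. The orientation determinant of any $d+1$ points is a polynomial in $\epsilon$ with short coefficients, whose leading coefficient is a non-zero Vandermonde determinant. By Cauchy's bound on the roots, none of these polynomials vanishes at a sufficiently small short $\epsilon>0$. The resulting dataset $X$ is in general position.

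For unit $u$, the values $h_k(u)$ and $h_{k+1}(u)$ change by at most the largest displacement of a point, and this can be made an arbitrarily small short number. Since $\widehat Q$ is tame, Lemma~\ref{lem:stable} applies to the inequalities~\eqref{eq:quantile}. It shows that $\HD_k(X)$ is $\gamma$-close to $\widehat Q$. In particular, $\ip{n_0}{\cdot}>-2/3$ on $\HD_k(X)$. In case (a), \eqref{eq:cap} gives $\ip{n_0}{\cdot}<-2/3$ on $\HD_{k+1}(X)\subseteq\HD_k(X)$. Hence $\HD_{k+1}(X)$ is empty. \qed

\subsection{Proof of the lower bounds in Theorems~\ref{thm:main}--\ref{thm:polytopes}}\label{app:lower}

Let $\chi>0$, and suppose that $\mu(d)<\chi d^2$ for infinitely many $d$. We show that $\dcnf\le2\chi$. Fix $w\ge2$, take a large $d$ with $\mu(d)<\chi d^2$, and put
\[ m=d-2,\qquad r=\lfloor m/2\rfloor,\qquad K=m-2 . \]
Given a $w$-sparse formula, compute the data of Lemma~\ref{lem:arith}. We do not list the inequalities~\eqref{eq:Q}. The chords and the centre of $Q(\theta)$ depend only on a bounded number of vertices of the polygons, and are computed directly. By Lemma~\ref{lem:slices}, it suffices to approximate the barycentres of $2^{O_w(B\log r)}$ tame polytopes $Q(\theta)$. If $m$ is odd, we replace $Q(\theta)$ by $Q(\theta)\times[0,1]$, so that it is a tame body in $\R^m$.

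For each $g\le r$, the left side of the first inequality in~\eqref{eq:Q} is affine in the pair $(t,\sigma_g(t))$, and affine in the point of $\R^m$. Substitute the affine map from Lemma~\ref{lem:lists} for this pair. We obtain a function $\ell_g$ and a list system of size $O(M)$, as required in Theorem~\ref{thm:realise}. Each of the at most $r+3$ remaining inequalities is represented by a trivial list system. All the original inequalities have gradients of length at least one, so they hold at the centre with slack at least $2^{-O(N)}$. For sufficiently small short $\eta$ in Lemma~\ref{lem:lists}, Lemma~\ref{lem:stable} shows that the resulting body $Q'$ is $\gamma$-close to $Q(\theta)$ and satisfies the assumptions of Theorem~\ref{thm:realise}. Here $\gamma$ is any prescribed small short number.

Theorem~\ref{thm:realise}(a) gives a dataset $X$ with $n=\Theta(M)$ points. The first $2r$ coordinates of its Tukey median approximate the barycentre of $Q(\theta)$ as accurately as we need. Multiply $X$ by a sufficiently large short power of two. The points become integral, and an error of one after the scaling is negligible before it. As $\log n=\Theta(N)$, the dataset is $C$-bounded for a constant $C$ depending on $w$ and $d$. Each barycentre is thus obtained in time $O(M^{\chi d^2})+MN^{O(1)}$.

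We may assume $\chi d^2\ge1$. By~\eqref{eq:parameters}, satisfiability of $w$-sparse formulas is decided in time $2^{(\delta+o(1))N}$, where
\[ \delta=\frac{\chi d^2}{(r-L)K}+O_w\Bigl(\frac{\log r}{r}\Bigr). \]
For fixed $w$ we have $(r-L)K=(1/2-o(1))d^2$ as $d\to\infty$, so $\delta$ can be made arbitrarily close to $2\chi$. Since $w$ was arbitrary, $\dcnf\le2\chi$. This proves the first inequality of Theorem~\ref{thm:main}.

In the other two theorems we may assume $\varepsilon<1/2$. Suppose that Theorem~\ref{thm:levels} fails. Then for infinitely many $d$ there is a $\lambda$ such that, for every $C$, the volume or the barycentre can be computed in time $O(n^{(1/2-\varepsilon)d^2})$. Repeat the argument with Theorem~\ref{thm:realise}(b). The choice of $\lambda$ affects only $C$ and the constant in $n=\Theta(M)$, and $\vol(Q'\times\omega\Delta)$ is a known multiple of $\vol Q'$. Lemma~\ref{lem:slices} accepts both volumes and barycentres. We obtain $\dcnf\le1-2\varepsilon$, contrary to SETH.

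For Theorem~\ref{thm:polytopes}, take $r=\lfloor d/2\rfloor$ and $K=1$. List the $n=\Theta(2^B)$ inequalities of $Q(\theta)$ explicitly, with an extra factor $[0,1]$ if $d$ is odd. Enlarge the polytope by a sufficiently large short factor, and clear the denominators in each inequality. An algorithm with running time $O(n^{(1/2-\varepsilon)d})$ then gives the exponent
\[ \delta=\frac{(1/2-\varepsilon)\,d}{r-L}+O_w\Bigl(\frac{\log r}{r}\Bigr), \]
which tends to $1-2\varepsilon$ as $d\to\infty$. We conclude as before. \qed

\subsection{Proof of the upper bound in Theorem~\ref{thm:main}}\label{app:upper}

Fix $d\ge2$, $C$ and $\delta>\dcnt$. In this proof, ``short'' and ``tame'' refer to $N=\lceil\log n\rceil$. The exponents written as $O(d)$ have constants independent of $d$ and $C$.

The region $\HD_k(X)$ is the intersection of the convex hulls of all subsets of $n-k+1$ data points. For $k\le n-d$ these hulls are full-dimensional. The region is then the intersection of the closed halfspaces that have $d$ data points on the boundary and contain at least $n-k+1$ data points. There are at most $n^d$ such halfspaces, and they are short. In general position the depth never exceeds $(n+d)/2$, which is less than $n-d$ for large $n$. By linear programming we can therefore find the median set and its affine hull in time $n^{O(d)}$.

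Let $e\le d$ be the dimension of the median set. If $e=0$ we are done. Otherwise, parametrise the affine hull by $e$ of the coordinates, and discard the inequalities that become constant. We obtain a full-dimensional polytope in $\R^e$ given by short inequalities. Its vertices are short, so it is tame. Add $\epsilon(1,i,\dots,i^e)$ to the coefficient vector of the $i$-th inequality, with $\epsilon$ sufficiently small and short. As in Step~5 above, any $e+1$ coefficient vectors become linearly independent. The new polytope $Q$ is therefore simple, and by Lemma~\ref{lem:stable} its barycentre is as close to the original one as we need.

The edge vectors of $Q$ are short. For a sufficiently large short integer $T$, the linear function $F$ with coefficients $(1,T,\dots,T^{e-1})$ is thus constant on no edge. Taking $e$ consecutive values of $T$ gives $e$ linearly independent functions of this kind. It suffices to approximate the value of each of them at the barycentre. For a short $\theta\ge\max_QF$, formula~\eqref{eq:lawrence} and its integral in $\theta$ give
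\[ \vol Q=\sum_v\Gamma_v(\theta-F(v))^e,\qquad\int_Q(\theta-F)=\frac1{e+1}\sum_v\Gamma_v(\theta-F(v))^{e+1}. \]
All terms are short. Their number and $1/\vol Q$ are polynomial in $n$. So it is enough to add up the terms after rounding each of them to $O(\log n)$ binary places.

We name the vertices using Seidel's argument for the upper bound theorem \cite{Seidel}. At each vertex, $F$ increases along at least $\lceil e/2\rceil$ edges or decreases along at least $\lceil e/2\rceil$ edges. The vertex is therefore the unique minimiser or maximiser of $F$ on a face obtained by making $\lfloor e/2\rfloor$ inequalities tight. Select one such description by a fixed rule, and call it the \emph{name} of the vertex. A name has at most $(d^2/2)\log n+O(1)$ bits.

Given a string of this length, we can solve the corresponding linear program, check whether the string is the name of a vertex, and if so compute the rounded term. This takes time polynomial in the length of the description of $Q$, with an absolute exponent. For each sign and each of the $O(\log n)$ binary positions, we can hence construct a circuit of size $n^{O(d)}$ that accepts exactly the names of the vertices whose rounded term has that sign and the digit one in that position. The numbers of satisfying assignments of these circuits determine the sum. They can be found in time $n^{\delta d^2/2+O(d)}$, where the constant in $O(d)$ depends only on $\delta$. Letting $d\to\infty$ and then $\delta\to\dcnt$ completes the proof. \qed

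\end{document}
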